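\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Consistent estimation with a few exact rows\\
for an errors-in-variables model with unknown structured noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an errors-in-variables regression model with $n$ regressors, $\ell$ responses, $m$ noisy rows and a fixed number $j$ of exact rows. The noise covariance is an unknown element of an arbitrary given linear space. We assume that it would be identifiable if the coefficients were known, that the design is nondegenerate, and that bounds on the parameters are available. One number $\rho$, which counts noise parameters per linear relation, governs how many exact rows are needed. If $j>\rho+\ell-1$, almost every choice of exact rows permits strongly consistent estimation, at the rate $m^{-1/2}$ under finite fourth moments. If $j<\rho-(\ell+1)/2$, the local minimax error at an interior Gaussian model is at least of order $m^{-1/4}$. Our main result is computational. Suppose that the exact rows are sampled from the design and satisfy a fourth moment condition. Then $\lceil\rho\rceil\ell^{o(1)}$ rows, times a squared logarithm of the dimension, a condition number and $1/\beta$, suffice for an estimator that converges with probability at least $1-\beta$. It requires only polynomially many least squares and eigenvalue computations.
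\end{abstract}

\section{Introduction}
Consider an overdetermined system $AX\approx B$ in which both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are measured with errors. Total least squares (TLS) estimates $X$ with strong consistency~\cite{Gleser}. Aishima~\cite{Aishima2023} proved that consistency persists when some rows and some columns are free of errors, and constructed a second consistent estimator from orthogonal projections.

These results require the noise covariance to be known up to a scalar. Under that hypothesis the noisy rows of a nondegenerate design already determine $X$, and the exact rows are only a constraint to be respected. Without it, the noisy rows may leave a continuum of candidates for $X$. This suggests a different use of exact rows: they might replace the knowledge of the covariance. Of course $n$ independent exact rows determine $X$ on their own. We ask how many are needed when noisy rows are abundant, and whether so few can be exploited efficiently.

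We study both questions when the covariance lies in an arbitrary known linear space $\cS$. This covers unequal variances, banded and block covariances, and exact columns. The structural hypothesis is that the covariance would be identifiable if $X$ were known. We attach a number $\rho$ to $\cS$ and $X$. For unknown variances and $X$ in general position, $\rho=(n+\ell)/\ell$. Given bounds on the parameters, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the number of exact rows needed for locally uniform estimation at the rate $m^{-1/2}$ between $\rho-(\ell+1)/2$ and $\rho+\ell$. The lower bound is for interior Gaussian models. Neither bound needs $X$ or the design to be generic.

The estimator behind this upper bound solves a nonconvex problem, whose counterpart without exact rows is NP-hard already for diagonal covariances~\cite{TVZ}. Our main result, Theorem~\ref{thm:main}, avoids this difficulty when the exact rows are a random sample from the design satisfying a fourth moment condition. With
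\[
j=\lceil\rho\rceil\, e^{O(\sqrt{\log 2\ell})}\,\log^2\bigl((n+\ell)\kappa/\beta\bigr)
\]
exact rows, a polynomial number of orthogonal projections and eigenvalue problems gives an estimator that converges to $X$ as $m\to\infty$, with probability at least $1-\beta$. Here $\kappa$ is a condition number. The method takes upper bounds on $\rho$ and $\kappa$ as input, and needs neither an initial guess nor an incoherence condition. If $\dim\cS\ge\ell(\ell+1)$, this number of rows is optimal for the rate $m^{-1/2}$, up to the last two factors.

Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:aim} formulates the model. In Section~\ref{sec:est} we construct the estimator and prove its convergence. Section~\ref{sec:number} bounds the number of exact rows regardless of computational cost, and Section~\ref{sec:conclusion} concludes.

\section{Previous study}\label{sec:prev}
We write $\|\cdot\|$ and $\fn{\cdot}$ for the spectral and Frobenius norms, $M^{+}$ for the pseudoinverse, and $\preceq$ for the semidefinite order. Spaces of matrices, and of pairs of matrices, carry the Frobenius inner product. Put
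\[
d=n+\ell,\qquad C=\begin{bmatrix}A&B\end{bmatrix},\qquad S_m=m^{-1}C^{\top}C,\qquad
Y=\begin{bmatrix}X\\-I\end{bmatrix}\in\R^{d\times\ell}.
\]
Let $K$ be the range of $Y$, which is the space of linear relations among the variables, and let $Z$ be an orthonormal basis matrix of $K$. In the models below $S_m$ converges to $\bar S+\Sigma$, where $\Sigma$ is the noise covariance and $\bar S\succeq0$ has null space $K$.

\subsection{Noise covariance known up to a scalar}
For $\Sigma=\sigma^2I$, the space $K$ is the lowest eigenspace of $\bar S+\Sigma$. This underlies Gleser's theorem~\cite{Gleser}. If $k$ columns are exact, then $\Sigma=\sigma^2\,{\rm diag}(0_{k\times k},I)$. For this case with additional exact rows, Aishima~\cite{Aishima2023} estimates $\sigma^2$, subtracts the estimated covariance from $S_m$, and applies the Rayleigh--Ritz procedure on the null space of the exact rows. He proves strong consistency of this estimator and of the constrained TLS solution of Demmel~\cite{Demmel}. Collinear designs are treated in~\cite{Aishima2025}, weaker design conditions in~\cite{Shklyar}, and row-dependent covariances in~\cite{KV}. In all these papers the covariances contain at most one unknown parameter.

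\subsection{Unknown noise covariance}
For diagonal $\Sigma$, splitting $\bar S+\Sigma$ into its summands is the problem of factor analysis. The splitting is generically unique if $d<\ell(\ell+1)/2$~\cite{BtB}, and generically not unique if $d>\ell(\ell+1)/2$~\cite{Shapiro}. See~\cite{Sturma} for recent criteria for sparse models. Finding a splitting with prescribed rank is NP-hard~\cite{TVZ}. A semidefinite program succeeds if every diagonal entry of $ZZ^{\top}$ exceeds $1/2$~\cite{SCPW}, a condition that forces $\ell>n$.

Error-free observations are known in statistics as validation data~\cite{Carroll}. The usual theory lets their number tend to infinity, since a moment estimate of $\Sigma$ from $j$ rows has an error of order $j^{-1/2}$. We know of no earlier result giving consistency for a general linear covariance structure from a fixed number $j<n$ of exact rows.

\section{Problem setting and the aim of this study}\label{sec:aim}
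We observe $m$ noisy rows and, in addition, $j$ exact rows:
\[
C=\bar C+E\in\R^{m\times d},\quad \bar CY=0,\qquad
R=\begin{bmatrix}A_1&B_1\end{bmatrix}\in\R^{j\times d},\quad RY=0 .
\]
The rows of $\bar C$ form an unknown deterministic sequence, and $j$ stays fixed as $m\to\infty$. Let $\cS$ be a known linear space of symmetric $d\times d$ matrices, of dimension $p\ge1$.

\begin{assumption}\label{as:E}
The rows of $E$ are i.i.d.\ with mean zero and covariance $\Sigma\in\cS$. No nonzero $\Delta\in\cS$ satisfies $\Delta Y=0$.
\end{assumption}

\begin{assumption}\label{as:C}
The limit $\bar S=\lim_{m\to\infty} m^{-1}\bar C^{\top}\bar C$ exists and has rank $n$. The data are scaled so that $S:=\bar S+\Sigma$ satisfies $\|S\|\le1$. A number $\kappa\ge2$ with $\|Y\|\le\kappa$ and $\|\bar S^{+}\|\le\kappa$ is known.
\end{assumption}

The second part of Assumption~\ref{as:E} says that the equation $\Sigma Y=SY$ determines $\Sigma$ once $X$ is known. By the strong law of large numbers and~\cite[Lemma~1]{Aishima2023}, we have $m^{-1}E^{\top}E\to\Sigma$ and $m^{-1}\bar C^{\top}E\to0$. Hence
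\begin{equation}\label{eq:slln}
S_m\to S\quad\text{and}\quad \epsilon_m:=\fn{(S_m-\Sigma)Y}\to0\quad\text{with probability one.}
\end{equation}
Since $(S_m-\Sigma)Y=m^{-1}\bar C^{\top}EY+(m^{-1}E^{\top}E-\Sigma)Y$, finite fourth moments of the noise give $\E\epsilon_m^2=O(m^{-1})$.

\begin{definition}
For a subspace $K'\subseteq K$, let $\cS(K')=\{\Delta\in\cS:\Delta K'=0\}$. Define
\[
\rho=\max_{K'\subsetneq K}\frac{\dim\cS(K')}{\ell-\dim K'} .
\]
\end{definition}

If the relations in $K'$ are known, then $\dim\cS(K')$ noise parameters and $\ell-\dim K'$ relations remain unknown. Thus $\rho$ is the worst ratio of these two numbers, and $p/\ell\le\rho\le p$.

\begin{remark}\label{rem:examples}
Suppose that any $\ell$ rows of $Y$ are independent. If $K'$ has codimension $t$ in $K$, the rows of all the matrices $\Delta Y$ with $\Delta\in\cS(K')$ lie in one $t$-dimensional space.

(i) Let the first $k\le n$ columns be exact, and let the others have uncorrelated errors with unknown variances. Then $\dim\cS(K')\le t$ for $t<\ell$, and so $\rho=(d-k)/\ell$.

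(ii) Let $\cS$ be given by a symmetric pattern with at most $w\le\ell$ free positions in each row. Then $\Delta Y=0$ implies $\Delta=0$, and $\rho\le\max\{w^3,2w^2d/\ell\}$. Indeed, if $(t+1)w>\ell$, then $p/t\le2w^2d/\ell$. Otherwise $\cS(K')$ is supported on at most $w^2t$ rows, because among more rows we could pick $t+1$ with disjoint patterns and obtain $t+1$ independent vectors in a $t$-dimensional space.
\end{remark}

The estimator of Section~\ref{sec:est} uses two further assumptions.

\begin{assumption}\label{as:R}
The exact rows $x_1^{\top},\ldots,x_j^{\top}$ are i.i.d.\ and independent of $E$, with $\E x_1x_1^{\top}=\bar S$. For a known $\tau\ge1$ and every $d\times d$ matrix $H$,
\[
\Var(x_1^{\top}Hx_1)\le\tau\fn{\bar S^{1/2}H\bar S^{1/2}}^2 .
\]
\end{assumption}

Centered Gaussian rows satisfy this with $\tau=2$. Linear images of independent standardized variables with bounded fourth moments satisfy it with a constant $\tau$.

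\begin{assumption}\label{as:q}
An integer $q\ge1$ with the following property is known. If $K'\subseteq K$ has codimension $t\in\{0,\ldots,\ell\}$ and orthonormal basis matrix $Z'$, then at most $qt$ of the $p$ singular values of the map $\cS\ni\Delta\mapsto\Delta Z'$ are smaller than $1/\kappa$.
\end{assumption}

For $t=\ell$ this means $p\le q\ell$. \emph{Every integer $q\ge\rho$ satisfies Assumption~\ref{as:q} once $\kappa$ is large enough.} Indeed, if $qt<p$, the $(qt+1)$th smallest singular value is a positive continuous function of $K'$, which ranges over a compact set. The assumption therefore only completes the definition of the condition number $\kappa$.

For example, let $\cS$ be the diagonal matrices, and let all diagonal entries of $ZZ^{\top}$ be at least $\alpha>0$. The singular values in question are the row norms of $Z'$. The diagonal of $ZZ^{\top}-Z'Z'^{\top}$ is nonnegative with sum $t$, so Assumption~\ref{as:q} holds with $q=\lceil2/\alpha\rceil$ and any $\kappa\ge\sqrt{2/\alpha}$.

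Our probabilistic tool is a version of the exponential moment argument of Catoni~\cite{Catoni} and Minsker~\cite{Minsker}. It is essential for us that the variance terms are kept as matrices.

\begin{lemma}\label{lem:matrix}
Let $M_1,\ldots,M_b$ be i.i.d.\ symmetric matrices of order $d'$ with finite second moments, and let $\theta,u>0$. With probability at least $1-d'e^{-u}$,
\[
\E M_1\preceq\frac1b\sum_{i=1}^b\Bigl(M_i+\frac\theta2M_i^2\Bigr)+\frac\theta2\E M_1^2+\frac{u}{\theta b}I .
\]
If $M_1\succeq0$ almost surely, the terms $M_i^2$ in the sum can be omitted.
\end{lemma}
\begin{proof}
For real $v$ we have $(1+v+v^2/2)(1-v+v^2/2)\ge1$, and hence $e^{v-v^2/2}\le1+v+v^2/2$. Put $V_i=-\theta M_i-\theta^2M_i^2/2$ and $\Lambda=-\theta\E M_1+\theta^2\E M_1^2/2$. Then $\log\E e^{V_i}\preceq\E e^{V_i}-I\preceq\Lambda$. Lieb's concavity theorem gives $\E\tr e^{H+V}\le\tr e^{H+\log\E e^V}$ for a fixed symmetric $H$ and a random symmetric $V$~\cite[Corollary~3.3]{Tropp}. Applying this $b$ times yields $\E\tr\exp(\sum_iV_i-b\Lambda)\le d'$. By Markov's inequality, $\sum_iV_i-b\Lambda\preceq uI$ with the stated probability, which is the claim. If $M_1\succeq0$, take $V_i=-\theta M_i$ and use $e^v\le1+v+v^2/2$ for $v\le0$.
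\end{proof}

\section{The proposed estimator using orthogonal projections}\label{sec:est}
Assumptions~\ref{as:E}--\ref{as:q} are in force throughout this section. The noisy rows locate $\bar S$ near the affine space $S_m+\cS$. We use the exact rows to shrink a matrix $U\succeq\bar S$ until its lowest eigenvectors reveal most of the relations. These relations determine most of the noise parameters, and we repeat the procedure on a smaller affine space. After $s$ stages all relations are known approximately, and the Gauss--Newton method removes the remaining error.

Fix an integer $s\ge1$ and $\beta\in(0,1)$, and define
\begin{equation}\label{eq:param}
\begin{gathered}
\mu=10d\kappa/\beta,\qquad h=q\ell^{1/s},\qquad T_i=10^{s-i}\lceil18s\log_2\mu\rceil\ \ (1\le i\le s),\qquad T_*=T_1+\cdots+T_s,\\
u=\log(4d^2T_*/\beta),\qquad\theta=\frac1{64\tau h},\qquad b=\lceil64u/\theta\rceil,\qquad\delta=16^{-T_1}/4 .
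\end{gathered}
\end{equation}

\subsection{Shrinking an upper bound for the design matrix}
Let $\cA$ be an affine space of symmetric matrices, and let $U\succ0$. One \emph{shrinking step} uses $b$ exact rows $x_1,\ldots,x_b$ that have not been used before. Let $M_i$ be the orthogonal projection of $U^{-1/2}x_ix_i^{\top}U^{-1/2}$ onto the affine space $U^{-1/2}\cA U^{-1/2}$, and let $\{H_a\}$ be an orthonormal basis of the linear space parallel to it. Replace $U$ by $U^{1/2}VU^{1/2}$, where
\begin{equation}\label{eq:V}
V=\frac1b\sum_{i=1}^b\Bigl(M_i+\frac\theta2M_i^2\Bigr)+\frac{\theta\tau}2\sum_aH_a^2+\frac18I .
\end{equation}
The weighted projection goes back to Anderson~\cite{Anderson}, and repeated shrinking of an upper bound resembles the recursive preconditioning of Kamath et al.~\cite{KLSU}. Here, however, a batch may be too small to estimate $\bar S$ in every direction, and $U$ may grow in some of them. We show that it nevertheless contracts volumes in every sufficiently large subspace of $K$.

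\begin{lemma}\label{lem:shrink}
Let $0\le t<\ell$, $\dim\cA\le h(t+1)$, and $\dist(\bar S,\cA)\le16^{-T}/4$. Perform $T$ shrinking steps from $U=I$, and let $\widehat Z$ consist of orthonormal eigenvectors for the $\ell-t$ smallest eigenvalues of the final $U$. With probability at least $1-Tde^{-u}-2^{-T}$, all iterates are positive definite and
\[
\|\bar S^{1/2}\widehat Z\|\le2^{-T/2}.
\]
\end{lemma}
\begin{proof}
Put $r=t+1$. Consider one step conditionally on the earlier ones, and suppose that $U\succeq\bar S$ and $U\succeq16^{1-T}I$. Let $G=U^{-1/2}\bar SU^{-1/2}\preceq I$. Since projection onto an affine space is an affine map,
\[
M_i=G+D+N_i,\qquad\fn D\le\|U^{-1}\|\dist(\bar S,\cA)\le\tfrac1{64},
\]
where $D$ is not random and $N_i$ is a centered random element of ${\rm span}\{H_a\}$. For $H$ in this span, Assumption~\ref{as:R} gives $\Var\langle N_i,H\rangle\le\tau\tr(GHGH)\le\tau\fn H^2$. The matrix $\sum_aH_a^2$ does not depend on the orthonormal basis. Choosing a basis in which the coordinates of $N_i$ are uncorrelated, we obtain
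\begin{equation}\label{eq:N}
\E N_i^2\preceq\tau\sum_aH_a^2,\qquad\E\fn{N_i}^2\le\tau hr .
\end{equation}
Thus $\E M_i^2=(G+D)^2+\E N_i^2\preceq2I+\tau\sum_aH_a^2$. By Lemma~\ref{lem:matrix}, with probability at least $1-de^{-u}$,
\[
V\succeq G+\Bigl(\frac18-\frac1{64}-\theta-\frac u{\theta b}\Bigr)I\succeq G+\frac1{16}I .
\]
Call such a step successful. After it, the new matrix $U_{\rm new}$ satisfies $U_{\rm new}\succeq\bar S+U/16$. By induction, all $T$ steps succeed with probability at least $1-Tde^{-u}$, and then the final $U$ satisfies $U\succeq\bar S$.

Next, let $Q$ have $r$ orthonormal columns with $GQ=0$, so that $M_iQ=(D+N_i)Q$. From~\eqref{eq:V},
\[
\frac1r\tr Q^{\top}VQ\le\chi:=\frac1{64}+\frac1{\sqrt r}\Bigl\|\frac1b\sum_iN_i\Bigr\|_{\rm F}
+\theta\Bigl(\frac1{64^2}+\frac1{br}\sum_i\fn{N_i}^2\Bigr)+\frac{\theta\tau h}2+\frac18 .
\]
The variable $\chi$ does not depend on $Q$. By~\eqref{eq:N} and $b\ge64^2\tau h$, its conditional mean is at most $(1+1+2+8)/64<1/4$. Let $\chi_1,\ldots,\chi_T$ be these variables, set to zero at all steps that follow an unsuccessful one. Then $\E\prod_i\chi_i\le4^{-T}$, so $\prod_i\chi_i\le2^{-T}$ with probability at least $1-2^{-T}$.

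Suppose that this holds and that all steps succeed. Let $Z'$ have $r$ orthonormal columns in $K$. At each step, $Q=U^{1/2}Z'(Z'^{\top}UZ')^{-1/2}$ has orthonormal columns and $GQ=0$. The inequality between arithmetic and geometric means gives
\[
\frac{\det Z'^{\top}U_{\rm new}Z'}{\det Z'^{\top}UZ'}=\det Q^{\top}VQ\le\chi^r .
\]
The final $U$ therefore satisfies $\det Z'^{\top}UZ'\le2^{-Tr}$ for all such $Z'$ simultaneously. Consequently $Z^{\top}UZ$ has at most $r-1=t$ eigenvalues above $2^{-T}$. By interlacing, $U$ has at least $\ell-t$ eigenvalues not exceeding $2^{-T}$. Hence $\widehat Z^{\top}\bar S\widehat Z\preceq\widehat Z^{\top}U\widehat Z\preceq2^{-T}I$.
\end{proof}

\subsection{Reducing the number of noise parameters}
Let $\widetilde S$ be a symmetric approximation of $S$. Given $\widehat Z$, compute the singular value decomposition of the map $\Psi:\cS\ni\Delta\mapsto\Delta\widehat Z$. Let $\cT\subseteq\cS$ be spanned by the right singular vectors whose singular values are below $1/(2\kappa)$. Define
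\begin{equation}\label{eq:reduce}
\widehat\Sigma=\mathop{\rm argmin}_{\Sigma'\in\cS\cap\cT^{\perp}}\fn{(\widetilde S-\Sigma')\widehat Z},\qquad
\cA_{\rm new}=\widetilde S-\widehat\Sigma+\cT .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\widehat Z$ have $\ell-t$ orthonormal columns. Suppose that $\|\bar S^{1/2}\widehat Z\|\le\eta$ and $\fn{\widetilde S-S}\le\eta$, where $\eta\le1/(4\kappa^2)$. Then
\[
\dim\cA_{\rm new}\le qt,\qquad\dist(\bar S,\cA_{\rm new})\le5\kappa\sqrt\ell\,\eta .
\]
If $t=0$, the lower $\ell\times\ell$ block $\widehat Z_{\rm lower}$ is nonsingular, and $X_0=-\widehat Z_{\rm upper}\widehat Z_{\rm lower}^{-1}$ satisfies
$\fn{(X_0-X,\widehat\Sigma-\Sigma)}\le8\kappa^3\sqrt\ell\,\eta$.
\end{lemma}
\begin{proof}
We have $\|(I-ZZ^{\top})\widehat Z\|\le\sqrt\kappa\,\eta$. Hence the polar factor $Z'$ of $ZZ^{\top}\widehat Z$ has $\ell-t$ orthonormal columns in $K$, and $\|Z'-\widehat Z\|\le2\sqrt\kappa\,\eta\le1/(2\kappa)$. So $\Psi$ is within $1/(2\kappa)$ of the map in Assumption~\ref{as:q}, and $\dim\cT\le qt$.

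Moreover, $\widetilde S\widehat Z-\Psi(\Sigma)=\bar S\widehat Z+(\widetilde S-S)\widehat Z$ has Frobenius norm at most $2\sqrt\ell\,\eta$. The truncated pseudoinverse of $\Psi$ has norm at most $2\kappa$. It maps $\widetilde S\widehat Z$ to $\widehat\Sigma$, and $\Psi(\Sigma)$ to the projection of $\Sigma$ onto $\cT^{\perp}$. Therefore $\dist(\Sigma-\widehat\Sigma,\cT)\le4\kappa\sqrt\ell\,\eta$, which gives the bound on $\dist(\bar S,\cA_{\rm new})$.

If $t=0$, then $\cT=\{0\}$ and $Y=-Z'(Z'_{\rm lower})^{-1}$. Thus $\|(Z'_{\rm lower})^{-1}\|\le\kappa$ and $\|\widehat Z_{\rm lower}^{-1}\|\le2\kappa$. The last claim follows from
$X_0-X=-[I\ \ X](\widehat Z-Z')\widehat Z_{\rm lower}^{-1}$ and $\|[I\ \ X]\|=\|Y\|\le\kappa$.
\end{proof}

\subsection{Local analysis}
With finitely many exact rows, the above steps reach only a fixed accuracy. To obtain convergence, we now use the exact rows as equations. For $X',\xi\in\R^{n\times\ell}$ write $Y'=[X'^{\top}\ {-I}]^{\top}$ and $\Xi=[\xi^{\top}\ \ 0]^{\top}\in\R^{d\times\ell}$. Put $\widetilde R=j^{-1/2}R$. On $\R^{n\times\ell}\times\cS$ define
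\begin{equation}\label{eq:J}
\Phi(X',\Sigma')=\bigl((S_m-\Sigma')Y',\ \widetilde RY'\bigr),\qquad
J(\xi,\Delta)=\bigl(\bar S\Xi-\Delta Y,\ \widetilde R\Xi\bigr).
\end{equation}
The linear map $J$ is the limit of the derivative of $\Phi$ at $(X,\Sigma)$. To bound its smallest singular value, we first rescale $K$ so that no direction carries too many parameters. This is an analogue of the changes of basis of Lewis~\cite{Lewis} and Forster~\cite{Forster}, and we need it with a bound on the distortion. Let $\Omega=\bar S^{+}+ZZ^{\top}$, so that $I\preceq\Omega\preceq\kappa I$.

\begin{lemma}\label{lem:scale}
There is an $\ell\times\ell$ matrix $W$ with $\mu^{-3s}I\preceq W\preceq I$ such that the space $\{\Omega^{1/2}\Delta ZW^{1/2}:\Delta\in\cS\}$ has an orthonormal basis $F_1,\ldots,F_p$ with $\sum_aF_a^{\top}F_a\preceq4hI$.
\end{lemma}
\begin{proof}
Let $W\succ0$ have eigenvalues $w_1\le\cdots\le w_\ell$, and let $\nu(\omega)$ be the number of those below $\omega$. Let $g_1\le\cdots\le g_p$ be the eigenvalues of the quadratic form $\fn{\Omega^{1/2}\Delta ZW^{1/2}}^2$ on $\cS$, with orthonormal eigenvectors $\Delta_a$. The matrix $W$ dominates $\omega$ times an orthogonal projector of rank $\ell-\nu(\omega)$. Assumption~\ref{as:q} therefore gives
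\begin{equation}\label{eq:count}
\#\{a:g_a<\omega/\kappa^2\}\le q\,\nu(\omega)\qquad(\omega>0).
\end{equation}
In particular $g_a\ge w_{\lceil a/q\rceil}/\kappa^2$, and so
\[
f(W):=\sum_a\log g_a+4h(\tr W-\log\det W)\ge-2p\log\kappa+\sum_i\bigl(q\min\{0,\log w_i\}+4h(w_i-\log w_i)\bigr).
\]
Since $4h>q$, the right side tends to infinity if some $w_i$ tends to $0$ or $\infty$. Thus $f$ has a minimizer $W\succ0$. The sum $\sum_a\log g_a$ is the log-determinant of a form that is linear in $W$, and its gradient is $\sum_ag_a^{-1}Z^{\top}\Delta_a\Omega\Delta_aZ$. In terms of the orthonormal matrices $F_a=g_a^{-1/2}\Omega^{1/2}\Delta_aZW^{1/2}$, stationarity reads
\[
\sum_aF_a^{\top}F_a=4h(I-W).
\]
This proves all assertions except the lower bound on $W$.

Let $\omega\le1/2$ with $\nu(\omega)\ge1$, and let $\Pi$ be the spectral projector of $W$ for the eigenvalues below $\omega$. The last identity and~\eqref{eq:count} give
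\[
2h\,\nu(\omega)<\sum_a\fn{F_a\Pi}^2\le\sum_a\min\Bigl\{1,\frac{\kappa\omega}{g_a}\Bigr\}
\le\#\{a:g_a<p\kappa\omega\}+1\le q\,\nu(p\kappa^3\omega)+1 .
\]
Since $1\le h\nu(\omega)$ and $p\kappa^3\le\mu^3$, it follows that $\nu(\mu^3\omega)>\ell^{1/s}\nu(\omega)$. If $\nu(\mu^{-3s})\ge1$, then $s$ applications of this inequality give $\nu(1)>\ell$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:J}
If $j\ge b$, the smallest singular value of $J$ is at least $\mu^{-6s}$ with probability at least $1-\beta/2$.
\end{lemma}
\begin{proof}
Take $W$ and $F_a$ from Lemma~\ref{lem:scale}. Put $y_i=\Omega^{1/2}x_i$, so that $\E y_iy_i^{\top}=I-ZZ^{\top}$. Let $\Gamma_i\succeq0$ be the $p\times p$ matrix with entries $\tr F_a^{\top}(y_iy_i^{\top}+ZZ^{\top})F_{a'}$. Then $\E\Gamma_i=I$. For a unit vector $v\in\R^p$ and $F=\sum_av_aF_a$, Assumption~\ref{as:R} gives
\[
\E\|(\Gamma_i-I)v\|^2=\sum_a\Var(y_i^{\top}FF_a^{\top}y_i)\le\tau\sum_a\fn{FF_a^{\top}}^2\le4\tau h .
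\]
Hence $\E\Gamma_i^2\preceq5\tau hI$. By the last part of Lemma~\ref{lem:matrix}, $j^{-1}\sum_i\Gamma_i\succeq I/2$ except with probability $pe^{-u}\le\beta/4$. Using $YY^{\top}\succeq ZZ^{\top}\succeq ZWZ^{\top}$, and then Assumption~\ref{as:q} with $t=0$, we obtain for all $\Delta\in\cS$
\begin{equation}\label{eq:lowerJ}
\fn{\widetilde R\Omega\Delta Y}^2+\fn{Z^{\top}\Delta Y}^2\ge\tfrac12\fn{\Omega^{1/2}\Delta ZW^{1/2}}^2\ge\tfrac12\mu^{-3s}\kappa^{-2}\fn\Delta^2 .
\end{equation}
In addition, $\E\fn{\widetilde R\Omega}^2=\tr\bar S^{+}\le d\kappa$, so $\|\widetilde R\Omega\|^2\le0.4\mu$ except with probability $\beta/4$.

Now write $J(\xi,\Delta)=(D_1,D_2)$ and let $\eta$ be its norm. Then $Z^{\top}\Delta Y=-Z^{\top}D_1$ and $\widetilde R\Omega\Delta Y=D_2-\widetilde R\Omega D_1$. As $\mu\ge40$, the left side of~\eqref{eq:lowerJ} is at most $(2+0.4\mu)\eta^2\le\mu\eta^2/2$. Thus $\fn\Delta\le\kappa\mu^{2s}\eta$. Finally, $\xi=[I\ \ X]\bar S^{+}(D_1+\Delta Y)$ gives $\fn\xi\le\kappa^2(\eta+\kappa\fn\Delta)$. Altogether $\fn{(\xi,\Delta)}\le3\kappa^4\mu^{2s}\eta\le\mu^{6s}\eta$.
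\end{proof}

A Gauss--Newton step replaces $v'=(X',\Sigma')$ by $v'-J'^{+}\Phi(v')$, where $J'$ is the derivative of $\Phi$ at $v'$. The following estimate is standard.

\begin{lemma}\label{lem:GN}
Let the smallest singular value of $J$ be at least $\sigma\in(0,1]$, and let $\fn{S_m-S}\le\sigma^2/(16\kappa)$. From any point within $\sigma/4$ of $v=(X,\Sigma)$, $i$ Gauss--Newton steps lead to a point within $3\epsilon_m/\sigma+4^{-i}$ of $v$.
\end{lemma}
\begin{proof}
Let $\eta=\fn{v'-v}\le\sigma/4$. Then $\|J'-J\|\le\fn{S_m-S}+\eta\le\sigma/2$, so $J'$ is injective and $\|J'^{+}\|\le2/\sigma$. Since $\Phi$ is quadratic,
\[
\Phi(v')=J'(v'-v)+\Phi(v)+\bigl((\Sigma'-\Sigma)(Y'-Y),\,0\bigr),\qquad\fn{\Phi(v)}=\epsilon_m .
\]
The error after one step is therefore at most $(2/\sigma)(\epsilon_m+\eta^2/2)\le2\epsilon_m/\sigma+\eta/4$. This is again at most $\sigma/4$, because $\epsilon_m\le\kappa\fn{S_m-S}\le\sigma^2/16$. Iterating proves the claim.
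\end{proof}

\subsection{Design of the estimator with consistency analysis}
As the noisy rows arrive, keep a pilot matrix $\widetilde S$. It is initially $S_1$, and is reset to $S_m$ whenever $\fn{S_m-\widetilde S}>\delta/2$. Put $t_i=\lceil\ell^{1-i/s}\rceil-1$ for $1\le i\le s$, so that $t_s=0$. The estimator is computed as follows.
\begin{enumerate}
\item Set $\cA=\widetilde S+\cS$.
\item For $i=1,\ldots,s$, perform $T_i$ shrinking steps from $U=I$. Let $\widehat Z$ consist of the $\ell-t_i$ lowest eigenvectors of $U$, and replace $\cA$ by $\cA_{\rm new}$ in~\eqref{eq:reduce}.
\item From $(X_0,\widehat\Sigma)$ of the last stage, perform $\lceil\log_2m\rceil$ Gauss--Newton steps for $\Phi$. Let $\widehat X$ be the first component of the result.
\end{enumerate}
If some $U$ is not positive definite, or if $\widehat Z_{\rm lower}$ is singular, set $\widehat X=0$. Each noisy row costs $O(d^2)$ operations. The rest consists of $O(j+\log m)$ least squares and eigenvalue problems, together with matrix products, all of size polynomial in $d$ and $j$. We regard these as solved in exact arithmetic.

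\begin{theorem}[Consistency with polynomial cost]\label{thm:main}
There is an absolute constant $c$ with the following property. Under Assumptions~\ref{as:E}--\ref{as:q}, let $s\ge1$ be an integer, $\beta\in(0,1)$, $\mu=10d\kappa/\beta$, and
\begin{equation}\label{eq:j}
j\ge c^{\,s}\,\tau\,q\,\ell^{1/s}\log^2\mu .
\end{equation}
Then, with probability at least $1-\beta$, we have $\lim_{m\to\infty}\widehat X=X$ and
\begin{equation}\label{eq:error}
\fn{\widehat X-X}\le3\mu^{6s}\epsilon_m+m^{-2}
\end{equation}
for all sufficiently large $m$. For each fixed $m$, conditionally on any noisy rows with $\fn{S_m-S}\le\delta/2$, where $\delta$ is given in~\eqref{eq:param}, the bound~\eqref{eq:error} holds with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
The shrinking steps use $bT_*$ rows. From~\eqref{eq:param}, $T_*=O(s10^s\log\mu)$ and $u=O(s\log\mu)$, so~\eqref{eq:j} implies $j\ge bT_*$ for a suitable $c$.

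Fix $\widetilde S$ with $\fn{\widetilde S-S}\le\delta$. We claim that, if the conclusion of Lemma~\ref{lem:shrink} held at all earlier stages, then stage $i$ starts with
\[
\dim\cA\le q\ell^{1-(i-1)/s}\le h(t_i+1),\qquad\dist(\bar S,\cA)\le16^{-T_i}/4 .
\]
For $i=1$ this follows from $p\le q\ell$ and the definition of $\delta$. Suppose that it holds at stage $i$. The rows used there are independent of $\cA$, so Lemma~\ref{lem:shrink} applies. Its conclusion allows us to use Lemma~\ref{lem:reduce} with $\eta=2^{-T_i/2}$, since $\delta\le\eta\le\mu^{-9s}$. For $i<s$, the new space has dimension at most $qt_i\le q\ell^{1-i/s}$, and its distance from $\bar S$ is at most
\[
5\kappa\sqrt\ell\,2^{-5T_{i+1}}\le16^{-T_{i+1}}/4 .
\]
This proves the claim. At the last stage, Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:start}
\fn{(X_0-X,\widehat\Sigma-\Sigma)}\le8\kappa^3\sqrt\ell\,\mu^{-9s}\le\mu^{-6s}/4 .
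\end{equation}
The probability that some stage fails is at most $T_*de^{-u}+s2^{-T_s}\le\beta/2$. Hence, with probability at least $1-\beta$, both~\eqref{eq:start} and the conclusion of Lemma~\ref{lem:J} hold. This event depends only on $\widetilde S$ and $R$. On it, Lemma~\ref{lem:GN} with $\sigma=\mu^{-6s}$ gives~\eqref{eq:error} for every $S_m$ within $\delta$ of $S$, because $\delta\le\mu^{-72s}\le\sigma^2/(16\kappa)$.

The pilot is independent of $R$ and is always within $\delta/2$ of $S_m$. This proves the statement for fixed $m$. Finally, $S_m$ is almost surely a Cauchy sequence by~\eqref{eq:slln}. The pilot is therefore reset only finitely often, and its final value is within $\delta/2$ of $S$. Conditioning on all noisy rows and applying the above to this final value proves the asymptotic statement.
\end{proof}

The choice $s=\lceil\sqrt{\log2\ell}\,\rceil$ makes $c^s\ell^{1/s}=e^{O(\sqrt{\log2\ell})}$. With $q=\lceil\rho\rceil$ and bounded $\tau$, this is the number of rows stated in the introduction. In the situations of Remark~\ref{rem:examples}, with bounded $w$, it is at most $d\,\ell^{-1+o(1)}\log^2\mu$. For diagonal covariances, the condition $\min_a(ZZ^{\top})_{aa}>1/2$ of~\cite{SCPW} can thus be replaced by any lower bound $\alpha>0$, at the price of $\alpha^{-1}\ell^{o(1)}\log^2\mu$ exact rows.

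\section{Analysis of the necessary number of exact rows}\label{sec:number}
We now show that $\rho$ is intrinsic to the problem. Assumptions~\ref{as:R} and~\ref{as:q} are not needed in this section. For the upper bound, let $X_{\rm ls}(S_m,R)$ be the first component of a solution of
\begin{equation}\label{eq:ls}
\min_{X',\ \Sigma'\in\cS}\fn{(S_m-\Sigma')Y'}\quad\text{such that}\quad
RY'=0,\ \ \|Y'\|\le2\kappa,\ \ \|\Sigma'\|\le2,\ \ \sigma_n(S_m-\Sigma')\ge\frac1{2\kappa},
\end{equation}
where $\sigma_n$ is the $n$th largest singular value. If the problem is infeasible, put $X_{\rm ls}=0$. The exact rows have the form $R=A_1[I\ \ X]$, and ``almost every $R$'' refers to Lebesgue measure on $A_1\in\R^{j\times n}$. The next lemma is a dimension count in the spirit of~\cite{BtB}, except that only $R$ is generic.

\begin{lemma}\label{lem:unique}
Under Assumptions~\ref{as:E} and~\ref{as:C}, let $j>\rho+\ell-1$. For almost every $R$, the map $J$ is injective, and there is no nonzero $\Delta\in\cS$ such that $\rank(\bar S-\Delta)=n$ and $\ker(\bar S-\Delta)\subseteq\ker R$.
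\end{lemma}
\begin{proof}
Every nonzero $\Delta\in\cS$ lies in one of the sets $\mathcal D_t=\{\Delta\in\cS:\rank\Delta Y=t\}$, $1\le t\le\ell$. An element of $\mathcal D_t$ belongs to $\cS(K')$ for $K'=K\cap\ker\Delta$, which lies in a Grassmannian of dimension $t(\ell-t)$. Hence the semialgebraic set $\mathcal D_t$ has dimension at most $t(\ell-t)+\rho t<jt$.

Let $\Delta\in\mathcal D_t$. If $\rank(\bar S-\Delta)=n$, then $\ker(\bar S-\Delta)$ meets $K$ exactly in $K'$, so its projection onto $K^{\perp}$ has dimension $t$. The condition $\ker(\bar S-\Delta)\subseteq\ker R$ thus imposes $jt$ independent linear equations on $A_1$.

If $J(\xi,\Delta)=0$ for some $\xi$, then the range of $\Delta Y=\bar S\Xi$ lies in $K^{\perp}$, and $R\bar S^{+}\Delta Y=R\Xi=0$. This also imposes $jt$ independent linear equations on $A_1$.

In either case the offending pairs $(\Delta,A_1)$ form a semialgebraic set of dimension less than $jt+(jn-jt)=jn$. Its projection to $\R^{j\times n}$ is a null set. It remains to note that $J(\xi,0)=0$ implies $\bar S\Xi=0$, and hence $\xi=0$.
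\end{proof}

\begin{theorem}[Strong consistency]\label{thm:upper}
Under Assumptions~\ref{as:E} and~\ref{as:C}, let $j>\rho+\ell-1$. For almost every $R$,
\[
\lim_{m\to\infty}X_{\rm ls}(S_m,R)=X\quad\text{and}\quad\fn{X_{\rm ls}(S_m,R)-X}=O(\epsilon_m)\quad\text{with probability one.}
\]
The bound is locally uniform: there is $c_1<\infty$ such that
\begin{equation}\label{eq:lip}
\fn{X_{\rm ls}(S',R')-X'}\le c_1\fn{(S'-\Sigma')Y'}
\end{equation}
for all $(X',\Sigma',S',R')$ near $(X,\Sigma,S,R)$ with $\Sigma'\in\cS$ and $R'Y'=0$.
\end{theorem}
\begin{proof}
Take $R$ as in Lemma~\ref{lem:unique}, and let $\sigma>0$ be the smallest singular value of $J$. By~\eqref{eq:slln}, it suffices to show that~\eqref{eq:lip} eventually holds with $c_1=4/\sigma$ along every admissible sequence $(X',\Sigma',S',R')\to(X,\Sigma,S,R)$.

The pair $(X',\Sigma')$ is eventually feasible for~\eqref{eq:ls} with data $(S',R')$. A minimizer $(X'',\Sigma'')$ therefore exists, and its residual is at most $\epsilon'=\fn{(S'-\Sigma')Y'}\to0$. The minimizers are bounded, and every limit point $(X_*,\Sigma+\Delta)$ satisfies
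\[
(\bar S-\Delta)Y_*=0,\qquad\rank(\bar S-\Delta)=n,\qquad RY_*=0 .
\]
Lemma~\ref{lem:unique} gives $\Delta=0$, and then $X_*=X$. So $(X'',\Sigma'')\to(X,\Sigma)$. Now put $\xi=X''-X'$ and $\Delta=\Sigma''-\Sigma'$. Subtracting the two residuals gives
\[
\fn{(S'-\Sigma')\Xi-\Delta Y''}\le2\epsilon',\qquad j^{-1/2}R'\Xi=0 .
\]
The linear map of $(\xi,\Delta)$ appearing here converges to $J$. Hence $\fn\xi\le4\epsilon'/\sigma$ eventually.
\end{proof}

For the lower bound, the \emph{Gaussian model} $(X,\bar S,\Sigma)$ draws the rows of $\bar C$ and $R$ from $N(0,\bar S)$ and the rows of $E$ from $N(0,\Sigma)$, all independently. Its design has the limit $\bar S$ almost surely, and its exact rows satisfy Assumption~\ref{as:R}. We call it \emph{interior} if $S\succ0$ and $\Sigma+\Delta\succeq0$ for all sufficiently small $\Delta\in\cS$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(X,\bar S,\Sigma)$ be an interior Gaussian model satisfying Assumption~\ref{as:E} and $\rank\bar S=n$. Let $j<\rho-(\ell+1)/2$. There is $c_2>0$ such that, for all large $m$ and every estimator $\widetilde X$, some Gaussian model $(X',\bar S',\Sigma')$ within $O(m^{-1/4})$ of the given one, with $\Sigma'\in\cS$, has
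\[
\fn{\widetilde X-X'}\ge c_2m^{-1/4}\quad\text{with probability at least }1/3 .
\]
\end{theorem}
\begin{proof}
Let $K'$, of codimension $t$, attain the maximum defining $\rho$. On $\cS(K')$ the equation $Y^{\top}\Delta Y=0$ imposes at most $t(t+1)/2$ conditions. Its solutions thus form a space of dimension at least $\rho t-t(t+1)/2>jt$. For each solution the range of $\Delta Y$ lies in $K^{\perp}$, so there is a unique $\xi$ with $\bar S\Xi=\Delta Y$. The map $\Delta\mapsto\xi$ is linear, and is injective by Assumption~\ref{as:E}. Let $\mathcal X$ be its image. Every $\xi\in\mathcal X$ annihilates the $(\ell-t)$-dimensional space $\{v:Yv\in K'\}$. For any $A_1$, the map $\mathcal X\ni\xi\mapsto A_1\xi$ therefore has rank at most $jt$, and its kernel contains an element $\zeta=\zeta(A_1)$ of norm one, which we choose measurably.

For $\xi\in\mathcal X$ of norm one and small $\eta>0$, define
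\[
X'=X+\eta\xi,\qquad\Sigma'=\Sigma+\eta\Delta,\qquad\bar S'=\Pi(\bar S-\eta\Delta)\Pi,
\]
where $\Pi$ is the orthogonal projector onto the orthogonal complement of the range of $Y'$. Then $\Sigma'\succeq0$, and $\bar S'\succeq0$ has rank $n$ and annihilates $Y'$. Since $(\bar S-\eta\Delta)Y'=-\eta^2\Delta\Xi$, we have
\[
\bar S'+\Sigma'=S+O(\eta^2)
\]
uniformly in $\xi$. Both $S$ and the leading $n\times n$ block of $\bar S$ are positive definite. The Kullback--Leibler divergence between the laws of $(C,A_1)$ in the perturbed and the given model is thus $O(m\eta^4+j\eta^2)$. Take $\eta=c_3m^{-1/4}$ with $c_3$ small. By Pinsker's inequality, the total variation distance is at most $1/10$ for large $m$.

Let $\xi$ be uniform on the unit sphere of $\mathcal X$. First suppose that $(C,A_1)$ follows the given model independently of $\xi$, and that $B_1=A_1(X+\eta\xi)$. Reflecting $\xi$ to $\xi-2\langle\xi,\zeta\rangle\zeta$ changes neither its conditional law given $(C,A_1)$ nor the data. The error of $\widetilde X$ is at least $\eta|\langle\xi,\zeta\rangle|$ at one of these two points. Choose $c_4>0$, depending only on $\dim\mathcal X$, such that $|\langle\xi,\zeta\rangle|\ge c_4$ with probability at least $0.9$. The error is then at least $c_4\eta$ with probability at least $0.45$. Replacing the law of $(C,A_1)$ by that of the perturbed model lowers this probability by at most $0.1$. Hence some $\xi$ has the required property.
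\end{proof}

If $p\ge\ell(\ell+1)$, then $\rho\ge\ell+1$, and Theorem~\ref{thm:lower} shows that the rate $m^{-1/2}$ cannot hold locally uniformly with fewer than $\rho/2$ exact rows. Theorem~\ref{thm:upper} achieves it with at most $2\rho$ rows. For Gaussian exact rows, Theorem~\ref{thm:main} attains the rate at polynomial cost with $\rho\,\ell^{o(1)}\log^2\mu$ rows.

\section{Conclusion}\label{sec:conclusion}
A fixed number of exact rows can replace the knowledge of a linearly structured noise covariance, provided that the covariance is identifiable given $X$. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the number required for the rate $m^{-1/2}$ to within $\ell$ of $\rho$. Theorem~\ref{thm:main} shows that, for randomly sampled exact rows, a moderate excess over $\rho$ makes the problem solvable by orthogonal projections and eigenvalue computations. The key is Lemma~\ref{lem:shrink}, which finds most of the relations without needing an accurate estimate of the whole covariance.

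The lower bound concerns the rate, and does not exclude slower consistent estimators. The constants in Theorem~\ref{thm:main} are large, and we have not analyzed rounding errors. The accuracy $\delta$ required of $S_m$ is inverse polynomial in $\mu$ only for fixed $s$. It remains open whether polynomial cost is possible with $O(\rho+\ell)$ exact rows, independently of the condition number.

\begin{thebibliography}{99}
\bibitem{Aishima2023} K. Aishima, Consistent estimation with the use of orthogonal projections for a linear regression model with errors in the variables, arXiv:2302.06824 (2023).
\bibitem{Aishima2025} K. Aishima, Strong consistency of an estimator by the truncated singular value decomposition for an errors-in-variables regression model with collinearity, Linear Algebra Appl., 721 (2025), 520--541.
\bibitem{Anderson} T. W. Anderson, Asymptotically efficient estimation of covariance matrices with linear structure, Ann. Statist., 1 (1973), 135--141.
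\bibitem{BtB} P. A. Bekker and J. M. F. ten Berge, Generic global identification in factor analysis, Linear Algebra Appl., 264 (1997), 255--263.
\bibitem{Carroll} R. J. Carroll, D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu, Measurement Error in Nonlinear Models, 2nd ed., Chapman \& Hall/CRC, 2006.
\bibitem{Catoni} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. Henri Poincar\'e Probab. Stat., 48 (2012), 1148--1185.
\bibitem{Demmel} J. W. Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems, SIAM J. Numer. Anal., 24 (1987), 199--206.
\bibitem{Forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci., 65 (2002), 612--625.
\bibitem{Gleser} L. J. Gleser, Estimation in a multivariate ``errors in variables'' regression model: large sample results, Ann. Statist., 9 (1981), 24--44.
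\bibitem{KLSU} G. Kamath, J. Li, V. Singhal, and J. Ullman, Privately learning high-dimensional distributions, Proc. Conference on Learning Theory, 2019.
\bibitem{KV} A. Kukush and S. Van Huffel, Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$, Metrika, 59 (2004), 75--97.
\bibitem{Lewis} D. R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math., 63 (1978), 207--212.
\bibitem{Minsker} S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, Ann. Statist., 46 (2018), 2871--2903.
\bibitem{SCPW} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, SIAM J. Matrix Anal. Appl., 33 (2012), 1395--1416.
\bibitem{Shapiro} A. Shapiro, Identifiability of factor analysis: some results and open problems, Linear Algebra Appl., 70 (1985), 1--7.
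\bibitem{Shklyar} S. Shklyar, Consistency of the total least squares estimator in the linear errors-in-variables regression, Mod. Stoch. Theory Appl., 5 (2018), 247--295.
\bibitem{Sturma} N. Sturma, M. Kranzlm\"uller, I. Portakal, and M. Drton, Matching criterion for identifiability in sparse factor analysis, arXiv:2502.02986 (2025).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 12 (2012), 389--434.
\bibitem{TVZ} L. Tun\c{c}el, S. A. Vavasis, and J. Zhou, Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices, arXiv:2209.05678 (2022).
\end{thebibliography}

\end{document}
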